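# DIMENSION-FREE SMOOTHING OF THE PROJECTION ONTO A POLYHEDRON AFTER A CHANGE OF INNER PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy-smoothing methods for equilibrium problems replace the metric projection onto the feasible set $K\subseteq\mathbb R^n$ by a smooth feasible map within distance $cl$ of it, where $l$ is the homotopy parameter. If the second derivative of this map in the space variable is at most $M/l$, we call $cM$ the cost of the smoothing. For the nonnegative orthant with the usual inner product, every smoothing costs at least a constant times $\sqrt n$. We ask what can be gained by changing the inner product. It is shown that every polyhedron admits an inner product in which Gaussian smoothing has $c=M=1$, and that one explicit Cauchy matrix gives $c=\sqrt2$, $M=1$ for all boxes in $\mathbb R^n$. For a box with a vertex and nonempty interior, the least cost over all smoothings and all inner products of condition number at most $\kappa$ is $\sqrt{1+n/(1+\log\kappa)}$, up to absolute constant factors. For a product of closed convex subsets of $\mathbb R^r$, the cost can be brought down to $\sqrt{2r}$, whatever the number of factors. In contrast, some convex bodies have cost of order $\sqrt n$ in every inner product.

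*Mathematics Subject Classification.* 90C33, 65H20, 41A63, 15A12.

*Key words and phrases.* Equilibrium problem, homotopy-smoothing method, metric projection, Gaussian smoothing, Cauchy matrix, condition number.

## 1. Introduction

In what follows, $K$ is a nonempty closed convex subset of $\mathbb R^n$, and $F:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and is convex and differentiable in its second variable. We put $T(x)=F'_y(x,y)|_{y=x}$ and suppose that $T$ is of class $C^2$. The *equilibrium problem* (EP) of Blum and Oettli [3] asks for a point $x\in K$ with
$$F(x,y)\ge0\qquad(y\in K).$$
Three kinds of feasible set will concern us:

(1) **Boxes**, that is, products of closed intervals. They occur in mixed complementarity problems and include the orthant $\mathbb R^n_+$.

(2) **Cartesian products** $K_1\times\dots\times K_m$ with $K_i\subseteq\mathbb R^r$, as in a game with $m$ players.

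(3) **Polyhedra**, which occur in linearly constrained problems.

The probability-one homotopies of Chow, Mallet-Paret and Yorke [9] require smooth equations, whereas Robinson's normal equation [17] contains the nonsmooth projection $\Pi_K$. Chen and Ye [8], Fan and Yu [12] and Zhou and Yu [19] therefore combined continuation with smoothing to solve variational inequalities. Following [19], Chen, Wan and Cho [7] treated (EP) by means of an abstract smoothing $s(x,l)$ of $\Pi_K(x)$. Among other conditions, they require $s(x,l)\in K$ and $\|s(x,l)-\Pi_K(x)\|\le cl$.

No bound on the derivatives of $s$ is imposed in [7]. Bounds of the form $\|s''_{xx}\|\le M/l$ enter as soon as the path is followed by Newton steps; see Burke and Xu [5]. The smoothing then moves the projection by up to $cl$, and its Jacobian is nearly constant on balls whose radius is a small multiple of $l/M$. The ratio $cM$ of these lengths is unchanged when $l$ is rescaled, and we call it the *cost* of the smoothing.

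The standard constructions have a cost that grows with the dimension. The coordinatewise smoothings of Chen and Mangasarian [6] have an error constant proportional to $\sqrt n$ on $\mathbb R^n_+$. Qi and Sun [15] studied smoothing by convolution for general convex sets. Chua and Li [10] obtained a smoothing with $c=\sqrt\vartheta$ from a self-concordant barrier with parameter $\vartheta$. Some dependence on the dimension is to be expected, in view of the failure of uniform affine approximation for Lipschitz maps between infinite-dimensional spaces [1]. Recently, Samakhoana and Grimmer [18] found the optimal smoothings of sublinear functions and convex cones. Their problem concerns the function or the set itself rather than the projection, and their inner product is fixed.

Now (EP) involves no inner product, while the projection does. Any positive definite matrix may be used to define the projection (compare the skewed projections in [11]), and the method of [7] can be run with any such choice. This suggests the following question, which we have not found in the literature.

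*Can the inner product be chosen so that the cost of smoothing does not depend on the dimension? If so, how ill-conditioned must it be?*

For interior-point methods there is no such gain, since the barrier parameter is affinely invariant and is at least $n$ for the orthant [14]. We show that for smoothing the answer is yes for every polyhedron, although not for every convex set. For boxes with a vertex and nonempty interior, we determine the best cost at each condition number up to absolute constants. The upper bound for boxes is a nonlinear counterpart of the singular value decay of Pick matrices, as analysed by Beckermann and Townsend [2]. The lower bound uses the conditioning argument known as pinning or correlation rounding [13, 16].

## 2. Main results

Let $G$ be a symmetric positive definite matrix, and let $\operatorname{cond}(G)$ be the ratio of its largest and smallest eigenvalues. We write
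$$\langle x,y\rangle=x^\top Gy,\qquad\|x\|=\langle x,x\rangle^{1/2}.$$
The projection $\Pi_K$, distances, orthogonality and self-adjointness refer to this inner product. The usual norm is denoted by $|\cdot|$.

Conditions (1)–(5) below are those of [7, Assumption 2.3], with constants independent of $x$ and $l$. Condition (6) makes (4) quantitative.

**Assumption 2.1.** There are $c,\gamma,M>0$ such that, for all $x\in\mathbb R^n$ and $l\in(0,1]$:

(1) $\|s(x,l)-\Pi_K(x)\|\le cl$;

(2) $\langle\Pi_K(x)-x,\ s(x,l)-\Pi_K(x)\rangle\le\gamma l$;

(3) $s(x,l)\in K$;

(4) $s$ is of class $C^2$ on $\mathbb R^n\times(0,1]$;

(5) $s(x,0)=\Pi_K(x)$;

(6) $\|s''_{xx}(x,l)[h,h']\|\le (M/l)\|h\|\|h'\|$ for all $h,h'$.

**Definition 2.2.** The *smoothing cost* $\sigma(K,G)$ is the infimum of $cM$ over all maps and constants satisfying Assumption 2.1. The *Gaussian smoothing* is
$$s(x,l)=\mathbb E\,\Pi_K(x+lZ),\tag{2.1}$$
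where $Z$ is standard Gaussian for $\langle\cdot,\cdot\rangle$, that is, centred with covariance matrix $G^{-1}$.

We use two groups of standard facts.

**Lemma 2.3** (see [11]). *A point $y\in K$ equals $\Pi_K(x)$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in K$. Both $\Pi_K$ and $I-\Pi_K$ are nonexpansive gradients of convex functions, the latter of $\frac12\operatorname{dist}(\cdot,K)^2$. Hence, almost everywhere, $\Pi_K'$ exists, is self-adjoint and satisfies $0\preceq\Pi'_K\preceq I$. If $K$ is a polyhedron, then $\Pi_K'(x)$ is, for almost every $x$, the orthogonal projector onto the direction space of a face of $K$.*

**Lemma 2.4** (see [4]). *For a Lipschitz function $f$ and a vector $a$,*
$$\mathbb E[\langle Z,a\rangle f(Z)]=\mathbb E[f'(Z)a],\qquad \operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2 .$$
*For every nonnegative measurable $f$, one has $\mathbb E[\mathrm e^{\langle Z,a\rangle}f(Z)]=\mathrm e^{\|a\|^2/2}\,\mathbb Ef(Z+a)$.*

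**Theorem 2.5.** *The following statements hold.*

(1) *Let $K\subseteq\mathbb R^n$ be a polyhedron with $N$ nonempty faces. There is a matrix $G$ with $\operatorname{cond}(G)\le(28n^4N)^{2(n-1)}$ for which (2.1) satisfies Assumption 2.1 with $c=\gamma=M=1$.*

(2) *Let $K=K_1\times\dots\times K_m$ with closed convex $K_i\subseteq\mathbb R^r$. Take distinct numbers $t_1,\dots,t_m\in[-\frac1{4r},\frac1{4r}]$ and put*
$$G=C\otimes I_r,\qquad C_{ij}=\frac1{1-t_it_j}.\tag{2.2}$$
*Then (2.1) satisfies Assumption 2.1 with $c=\sqrt{2r}$, $\gamma=2r$, $M=1$, and also $\|s'_l\|\le3\sqrt r$. For $t_i=i/(4rm)$, one has $\operatorname{cond}(G)\le(40r)^{2(m-1)}$.*

(3) *Let $K\subseteq\mathbb R^n$ be a box with a vertex and nonempty interior. For every $\kappa\ge1$,*
$$\frac1{128}\left\lceil\frac n{1+800\log\kappa}\right\rceil^{1/2}\le\inf_{\operatorname{cond}(G)\le\kappa}\sigma(K,G)\le\sqrt2\left\lceil\frac n{1+\lfloor\frac18\log\kappa\rfloor}\right\rceil^{1/2}.$$
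*The lower bound remains valid if only conditions (1), (4) and (6) of Assumption 2.1 are imposed.*

We divide the proof into lemmas. The first reduces all the upper bounds to showing that the Jacobian of (2.1) is close to a projector. Put
$$P(x,l)=s'_x(x,l)=\mathbb E\,\Pi'_K(x+lZ),\qquad V(x,l)=\operatorname{tr}\big(P(x,l)-P(x,l)^2\big).$$
The operator $P(x,l)$ is self-adjoint with spectrum in $[0,1]$, so $0\le V\le n/4$. We also write $\theta(x)=x-\Pi_K(x)$ and
$$w(x,l)=\mathbb E\langle\theta(x+lZ),\Pi_K(x+lZ)\rangle-\langle x-s(x,l),s(x,l)\rangle .$$

**Lemma 2.6.** *For the Gaussian smoothing of any closed convex set $K$,*
$$\langle x-s(x,l),\,z-s(x,l)\rangle\le w(x,l)\le l^2V(x,l)\qquad(z\in K).\tag{2.3}$$
*If $V\le\gamma$ everywhere, then Assumption 2.1 holds with this $\gamma$, with $c=\sqrt\gamma$ and with $M=1$. In particular, $\sigma(K,G)\le\sqrt n/2$.*

*Proof.* Conditions (3) and (5) are clear, and $s$ is $C^\infty$ for $l>0$. Differentiating the Gaussian kernel gives
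$$s''_{xx}[h,h']=l^{-1}\mathbb E\big[\langle Z,h'\rangle\,\Pi_K'(x+lZ)h\big],$$
which proves (6) with $M=1$.

Let $y=\Pi_K(x+lZ)$. Taking expectations in $\langle\theta(x+lZ),z-y\rangle\le0$ gives the first inequality of (2.3). Next,
$$w=\mathbb E\langle lZ-(y-s),\,y-s\rangle=l^2\operatorname{tr}P-\mathbb E\|y-s\|^2 .$$
Since $\mathbb E[\langle Z,a\rangle y]=lPa$ for every $a$, Bessel's inequality gives $\mathbb E\|y-s\|^2\ge l^2\operatorname{tr}P^2$. This proves (2.3). With $z=\Pi_K(x)$, it becomes
$$\|s-\Pi_K(x)\|^2+\langle\Pi_K(x)-x,\,s-\Pi_K(x)\rangle\le\gamma l^2 .$$
Both terms are nonnegative, so (1) and (2) follow. □

The values of $P$, $V$ and $s'_l$ at $(x,l)$ for the set $K$ equal their values at $(x/l,1)$ for the set $K/l$. The hypotheses of Lemmas 2.7, 2.9 and 2.10 are preserved by dilation. We therefore take $l=1$ in these lemmas and omit it from the notation.

**Lemma 2.7.** *Fix an orthonormal basis, and let $P_d$ be the projector onto the span of its first $d$ vectors. Suppose that, almost everywhere, $\Pi_K'$ is within $\eta\le1$ in operator norm of one of $P_0,\dots,P_n$. Then $V\le\frac12+14n\eta$.*

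*Proof.* We use coordinates in the given basis and first show that
$$(1-P_{ii})P_{jj}\le7\eta\qquad(i<j).\tag{2.4}$$
Let $f(Z)=\theta_i(x+Z)-\mathbb E\theta_i(x+Z)$ and $g(Z)=(\Pi_K)_j(x+Z)$. These functions are $1$-Lipschitz. The derivatives $\partial_if$ and $\partial_jg$ lie in $[0,1]$, and at almost every point one of them is at most $\eta$. The gradient of $f$ in the variables other than $Z_i$ has norm at most $\eta$. So does the gradient of $g$ in the variables other than $Z_j$.

Integration by parts, applied first to mollifications of $f$ and $g$, gives
$$\mathbb E[\partial_if\,\partial_jg-\partial_jf\,\partial_ig]=\mathbb E[fZ_i\,\partial_jg]-\mathbb E[fZ_j\,\partial_ig].$$
The left side is at most $2\eta$, and $\mathbb Ef^2\le1$. Hence $\mathbb E[fZ_i\partial_jg]\le3\eta$.

Put $f_0=\mathbb E[f\mid Z_i]$ and $g_0=\mathbb E[g\mid Z_j]$. By the variance inequality of Lemma 2.4 in the remaining variables, $f-f_0$ and $g-g_0$ have $L^2$ norm at most $\eta$. Therefore
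$$\mathbb E[f_0Z_iZ_jg]=\mathbb E[f_0Z_i\,\partial_jg]\le4\eta .$$
As $f_0$ is centred and $1$-Lipschitz, $|f_0|\le|Z_i|+1$. Thus $f_0Z_iZ_j$ has $L^2$ norm less than $3$. Replacing $g$ by $g_0$ and using independence, we obtain $\mathbb E[f_0Z_i]\,\mathbb E[g_0Z_j]\le7\eta$. This is (2.4).

Let $i_0$ be the first index with $P_{i_0i_0}\le\frac12$, or $i_0=n+1$ if there is none. By (2.4), $P_{jj}\le14\eta$ for $j>i_0$, and $1-P_{ii}\le14\eta$ for $i<i_0-1$. At most two indices remain, so
$$V\le\sum_iP_{ii}(1-P_{ii})\le\tfrac12+14n\eta.\qquad\square$$

**Lemma 2.8.** *Given $N$ subspaces of $\mathbb R^n$ and $0<\eta\le1$, there are a matrix $G$ with $\operatorname{cond}(G)\le(n^3N/\eta)^{2(n-1)}$ and an orthonormal basis with the following property. The orthogonal projector onto each given subspace is within $\eta$ of $P_d$, where $d$ is the dimension of that subspace.*

*Proof.* Let $U$ be a uniformly distributed orthogonal matrix, and let $L$ be one of the subspaces. We may assume $0<d<n$. Then $UL$ has the law of the graph of
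$$B=B_2B_1^{-1}:\mathbb R^d\to\mathbb R^{n-d},$$
where $B_1$ and $B_2$ have independent standard Gaussian entries.

The length of a column of $B_1^{-1}$ is the reciprocal of the distance from one row of $B_1$ to the span of the others. That distance is the modulus of a standard Gaussian variable. Hence each entry of $B$ has the standard Cauchy law, and its modulus exceeds $t$ with probability less than $1/t$. By a union bound, we can fix $U$ so that all $N$ matrices $B$ have entries of modulus at most $n^2N$. Their operator norms are then at most $n^3N$.

Put $\varepsilon=\eta/(n^3N)$, $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})$ and $G=U^\top D^2U$. The coordinates $DUx$ are orthonormal for $G$. In these coordinates $L$ is the graph of a matrix of norm at most
$$\varepsilon^{d}\cdot n^3N\cdot\varepsilon^{-(d-1)}=\eta .$$
The singular value decomposition shows that the projector onto such a graph is within $\eta$ of $P_d$. □

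We turn to products. For $\xi\in\mathbb R^m$, let $\Xi$ be the operator $(h_1,\dots,h_m)\mapsto(\xi_1h_1,\dots,\xi_mh_m)$ on $(\mathbb R^r)^m$. The next lemma holds for every $G$. The operator $\Xi$ may have a very large norm with respect to $G$, but that norm does not appear in the estimate.

**Lemma 2.9.** *Let $K=K_1\times\dots\times K_m$ and $V^*=\sup_xV(x)$. For all $x$, $a$, $a'$ and $\xi$, with $P=P(x)$,*
$$|\langle\Xi Pa,(I-P)a'\rangle|\le(6V^*+3)\,\|a\|\,\|a'\|\max_i|\xi_i| .\tag{2.5}$$

*Proof.* Assume $\|a\|=\|a'\|=1$, and let $Z'$ be an independent copy of $Z$. Put
$$y=\Pi_K(x+Z),\qquad y'=\Pi_K(x+Z'),\qquad\theta'=\theta(x+Z'),$$
and let $\zeta=\langle Z,a\rangle$, $\zeta'=\langle Z',a'\rangle$. Let $E_i$ be the operator which keeps the $i$th block and sets the others to zero. Since $K$ is a product, $y'+E_i(y-y')\in K$. Lemma 2.3 gives
$$g_i:=\langle\theta',E_i(y'-y)\rangle\ge0 .$$
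We have $\mathbb E\zeta=0$, $\mathbb E[\zeta y]=Pa$ and $\mathbb E[\zeta'\theta']=(I-P)a'$. By independence,
$$\langle\Xi Pa,(I-P)a'\rangle=-\mathbb E\Big[\zeta\zeta'\sum_i\xi_ig_i\Big].$$
As $|\zeta|\le\cosh\zeta$, the last formula of Lemma 2.4 bounds the modulus of this expression by
$$\max_i|\xi_i|\;\mathbb E\big[\cosh\zeta\cosh\zeta'\,\langle\theta',y'-y\rangle\big]=\max_i|\xi_i|\;\frac{\mathrm e}4\sum_{\pm,\pm}\bar g(x\pm a,x\pm a').$$
Here
$$\bar g(x_1,x_2)=\mathbb E\langle\theta(x_2+Z'),\,\Pi_K(x_2+Z')-\Pi_K(x_1+Z)\rangle\ge0 .$$
By the definition of $w$,
$$\bar g(x_1,x_2)=w(x_2)+\langle x_2-s(x_2),s(x_2)-s(x_1)\rangle .$$
Writing $\Delta x=x_2-x_1$ and $\Delta s=s(x_2)-s(x_1)$, we get from (2.3)
$$\bar g(x_1,x_2)+\bar g(x_2,x_1)=w(x_1)+w(x_2)+\langle\Delta x-\Delta s,\Delta s\rangle\le2V^*+\tfrac14\|\Delta x\|^2 .$$
Each of the four terms $\bar g(x\pm a,x\pm a')$ is therefore at most $2V^*+1$. Since $\mathrm e<3$, (2.5) follows. □

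The matrix (2.2) is positive definite, because the $t_i$ are distinct and
$$h^\top Gh=\sum_{u\ge0}\Big|\sum_it_i^uh_i\Big|^2 .\tag{2.6}$$

**Lemma 2.10.** *In the setting of Theorem 2.5(2), $V^*\le2r$ and $\|s'_l\|\le3\sqrt r$.*

*Proof.* Put $\tau=1/(4r)$ and $\Lambda=6V^*+3$. Fix $x$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $P-P^2$, followed by zeros. Let $u_j$ be corresponding orthonormal eigenvectors, chosen to be eigenvectors of $P$. We claim that
$$\mu_{kr+1}\le2\sqrt\Lambda\,\tau^{k/2}\qquad(k\ge1).\tag{2.7}$$

Take $\xi_i=t_i^k/(1-t_i^k)$, so that $|\xi_i|\le2\tau^k$. The identity
$$1+\xi_i+\xi_j=\frac{1-(t_it_j)^k}{(1-t_i^k)(1-t_j^k)}$$
gives
$$\|h\|^2+2\langle\Xi h,h\rangle=\sum_{i,j}\frac{1+\xi_i+\xi_j}{1-t_it_j}\,h_i^\top h_j=\sum_{u=0}^{k-1}\Big|\sum_i\frac{t_i^u}{1-t_i^k}\,h_i\Big|^2 .$$
The right side vanishes on a subspace of codimension at most $kr$.

Suppose that $\mu=\mu_{kr+1}>0$. The span of $u_1,\dots,u_{kr+1}$ then contains a unit vector $h$ with $\langle\Xi h,h\rangle=-\frac12$. On this span, the eigenvalues of both $P$ and $I-P$ are at least $\mu$. Hence $h=Pa=(I-P)a'$ with $\|a\|,\|a'\|\le1/\mu$. Lemma 2.9 gives $\frac12\le2\tau^k\Lambda/\mu^2$, which is (2.7).

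Use $\mu_j\le\frac14$ for $j\le4r$ and (2.7) for the remaining eigenvalues. Since $\sqrt\tau\le\frac12$,
$$V(x)\le r+2r\sqrt\Lambda\sum_{k\ge4}\tau^{k/2}\le r+\frac{\sqrt\Lambda}{4r}.$$
Taking the supremum over $x$, we find that the finite number $V^*$ satisfies
$$V^*\le r+\tfrac14\sqrt{6V^*+3}.$$
If $V^*>2r$, this implies $4(V^*)^2<6V^*+3$, which is false for $V^*\ge2$. Thus $V^*\le2r$, and $\Lambda\le15r$.

For the derivative in $l$, let $A=\Pi_K'(x+Z)-P$. Then $s'_l=\mathbb E[AZ]$ and $\mathbb EA^2\preceq P-P^2$. For a unit vector $a$, put $\beta_j=(\mathbb E\langle Aa,u_j\rangle^2)^{1/2}$. We have
$$\langle s'_l,a\rangle\le\sum_j\beta_j,\qquad\sum_j\beta_j^2\le\tfrac14,\qquad\beta_j^2\le\mu_j .$$
By (2.7), $\sqrt{\mu_{kr+1}}\le2\tau^{(k-1)/4}$. Splitting the sum at $j=5r$ gives
$$\sum_j\beta_j\le\frac{\sqrt{5r}}2+\frac{2r\tau}{1-\tau^{1/4}}\le3\sqrt r.\qquad\square$$

**Lemma 2.11.** *If $t_i=i/(4rm)$, then $\operatorname{cond}(C)\le(40r)^{2(m-1)}$.*

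*Proof.* Assume $m\ge2$. Let $L_i$ be the Lagrange polynomials for the nodes $t_i$. The sum of the moduli of the coefficients of $L_i$ is at most
$$\ell_i=\frac{(5rm)^{m-1}}{(i-1)!\,(m-i)!}.$$
For $h\in\mathbb R^m$ we have $h_i=\sum_jL_i(t_j)h_j$, so the scalar version of (2.6) gives $|h_i|\le\ell_i(h^\top Ch)^{1/2}$. Moreover,
$$\sum_i\ell_i=\frac{(10rm)^{m-1}}{(m-1)!}\le(10\mathrm er)^{m-1}.$$
Thus $\lambda_{\min}(C)\ge(10\mathrm er)^{-2(m-1)}$. Finally, $\lambda_{\max}(C)\le\operatorname{tr}C\le16m/15\le(32/15)^{m-1}$, and $\frac{32}{15}(10\mathrm e)^2<40^2$. □

The last two lemmas give the lower bound. Call linearly independent unit vectors $a_1,\dots,a_k$ *nearly orthogonal* if
$$\sum_i\varepsilon_i^2+\sum_{i\ne j}\langle a_i,a_j\rangle^2\le\frac k{400},\tag{2.8}$$
where $\varepsilon_i$ is the length of the orthogonal projection of $a_i$ onto the span of the other vectors.

**Lemma 2.12.** *Let $Q$ be a polyhedral exposed face of $K$, possibly $K$ itself. Suppose that the tangent cone of $Q$ at a point $z$ is $L+\mathcal C$. Here $L$ is a subspace, and $\mathcal C$ is generated by nearly orthogonal vectors $a_1,\dots,a_k\in L^\perp$. Then every map satisfying (1), (4) and (6) of Assumption 2.1 has $cM\ge\sqrt k/128$.*

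*Proof.* Put $\zeta_i=\langle Z,a_i\rangle$. For a Lipschitz map $\Psi$, define
$$\mathcal A(\Psi)=\sum_i\mathbb E\big[(\zeta_i^2-1)\langle\Psi(Z),a_i\rangle\big].$$

*Step 1. For all $x_0$ and all $\lambda>0$,*
$$\mathcal A\big(\Pi_{\mathcal C}(x_0+\cdot)\big)\le2c\lambda\sqrt k+kM/\lambda .\tag{2.9}$$
For $p\in\mathbb R^n$ and $0<\rho\le1/\lambda$, let
$$\Psi(h)=\frac{\Pi_K(p+\rho h)-z}\rho,\qquad\tilde\Psi(h)=\frac{s(p+\rho h,\lambda\rho)-z}\rho .$$
Then $\|\Psi-\tilde\Psi\|\le c\lambda$ and $\|\tilde\Psi''\|\le M/\lambda$. Two integrations by parts give
$$\mathcal A(\tilde\Psi)=\sum_i\mathbb E\langle\tilde\Psi''(Z)[a_i,a_i],a_i\rangle\le kM/\lambda .$$
By (2.8),
$$\mathbb E\Big\|\sum_i(\zeta_i^2-1)a_i\Big\|^2=2\sum_{i,j}\langle a_i,a_j\rangle^3\le4k .$$
Hence $\mathcal A(\Psi)$ is at most the right side of (2.9).

Let $Q$ be the set of maximizers of $\langle v,\cdot\rangle$ on $K$. The point $y_t=\Pi_K(x+tv)$ minimizes $\frac12\|y-x\|^2-t\langle v,y\rangle$ on $K$. Comparison with $\Pi_Q(x)$ shows that $\|y_t-x\|\le\operatorname{dist}(x,Q)$, and that $\langle v,y_t\rangle$ tends to its maximum as $t\to\infty$. Therefore $y_t\to\Pi_Q(x)$.

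Take $p=z+\rho x_0+tv$, and let first $t\to\infty$ and then $\rho\to0$. The nonexpansive maps $\Psi$ converge pointwise to $\Pi_{L+\mathcal C}(x_0+\cdot)$. Since $\Pi_{L+\mathcal C}=\Pi_L+\Pi_{\mathcal C}$ and $a_i\perp L$, dominated convergence proves (2.9).

*Step 2. Choice of $x_0$.* Put
$$v_i(x)=\langle\Pi_{\mathcal C}(x)-x,a_i\rangle\ge0,\qquad\alpha=(2\pi)^{-1/2}.$$
Choose $q$ with $\langle q,a_i\rangle=\alpha$ for all $i$. Then $\langle q,y\rangle\ge\alpha\|y\|$ on $\mathcal C$. By Jensen's inequality, with $y=\Pi_{\mathcal C}(x)$,
$$\tfrac12\mathbb E\operatorname{dist}(x+Z,\mathcal C)^2+\langle q,x\rangle\ge\tfrac12\|x-y\|^2-\|q\|\|x-y\|+\alpha\|y\| .$$
The left side is thus coercive. At a minimizer $x_0$, its derivative along $a_i$ vanishes, which means that
$$\mathbb Ev_i(x_0+Z)=\alpha\qquad(i=1,\dots,k).\tag{2.10}$$

*Step 3. The left side of (2.9) is at least $k/4$.* Let $\mathcal C_i$ be the cone generated by the $a_j$ with $j\ne i$, and put $f_i(x)=\langle\Pi_{\mathcal C_i}(x),a_i\rangle$. This function is $\varepsilon_i$-Lipschitz, and
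$$v_i(x)=\big(f_i(x)-\langle x,a_i\rangle\big)^+ .$$
Indeed, if $f_i(x)\ge\langle x,a_i\rangle$, then $\Pi_{\mathcal C_i}(x)$ satisfies the optimality conditions for $\mathcal C$. Otherwise $\Pi_{\mathcal C}(x)\notin\mathcal C_i$, so its coefficient of $a_i$ is positive and $v_i(x)=0$.

Let $b_i=\mathbb Ef_i(x_0+Z)-\langle x_0,a_i\rangle$. By Lemma 2.4, $v_i(x_0+Z)$ is within $\varepsilon_i$ of $(b_i-\zeta_i)^+$ in $L^2$. Denote the standard normal density and distribution function by $\varphi$ and $\Phi$. Then
$$\psi(b):=\mathbb E(b-\zeta_i)^+=b\Phi(b)+\varphi(b),\qquad\mathbb E\big[(\zeta_i^2-1)(b-\zeta_i)^+\big]=\varphi(b).$$
By (2.10), $|\psi(b_i)-\alpha|\le\varepsilon_i$. If $b_i\le0$, then $\varphi(b_i)\ge\psi(b_i)\ge\alpha-\varepsilon_i$. If $b_i>0$, then $b_i\le2\varepsilon_i$, because $\psi(0)=\alpha$ and $\psi'\ge\frac12$ on $[0,\infty)$. As $|\varphi'|\le\frac14$, we again have $\varphi(b_i)\ge\alpha-\varepsilon_i$.

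The variable $\zeta_i^2-1$ has $L^2$ norm $\sqrt2$ and is orthogonal to affine functions of $Z$. Also, $\sum_i\varepsilon_i\le k/20$ by (2.8). Consequently,
$$\mathcal A\big(\Pi_{\mathcal C}(x_0+\cdot)\big)=\sum_i\mathbb E\big[(\zeta_i^2-1)v_i(x_0+Z)\big]\ge\alpha k-(1+\sqrt2)\sum_i\varepsilon_i\ge\frac k4 .$$
Minimizing (2.9) over $\lambda$ gives $k^2/16\le8cMk^{3/2}$, as required. □

**Lemma 2.13.** *Let $\operatorname{cond}(G)\le\kappa$ and $k=\lceil n/(1+800\log\kappa)\rceil$, and let $e_1,\dots,e_n$ be the standard basis. There are disjoint index sets $S$ and $J$, with $|J|=k$, such that the normalized components $a_j$ of the vectors $e_j$, $j\in J$, orthogonal to $\operatorname{span}\{e_i:i\in S\}$ are nearly orthogonal.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. For $j\notin S$, let $d(j,S)$ be the distance from $e_j$ to $\operatorname{span}\{e_i:i\in S\}$. Its square lies between the extreme eigenvalues of $G$. For $0\le t\le n-1$, let $\omega(t)$ be the average of $\log d(j,S)^2$ over all pairs with $|S|=t$ and $j\notin S$. Then $\omega$ is nonincreasing, and $\omega(0)-\omega(n-1)\le\log\kappa$.

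For $0\le t\le n-k$, choose disjoint sets $S$ and $J$ of sizes $t$ and $k$ uniformly at random. For distinct $i,j\in J$,
$$1-\varepsilon_j^2=\frac{d(j,S\cup J\setminus\{j\})^2}{d(j,S)^2},\qquad1-\langle a_i,a_j\rangle^2=\frac{d(j,S\cup\{i\})^2}{d(j,S)^2}.$$
Since $u\le-\log(1-u)$, the expectation of the left side of (2.8) is at most
$$k\,[\omega(t)-\omega(t+k-1)]+k(k-1)\,[\omega(t)-\omega(t+1)].$$
The sum of these bounds over $t=0,\dots,n-k$ is at most $2k(k-1)\log\kappa$. By the choice of $k$, we have $800(k-1)\log\kappa\le n-k+1$. Hence one of the $n-k+1$ bounds is at most $k/400$, and some choice of $S$ and $J$ satisfies (2.8). □

*Proof of Theorem 2.5.* (1) Apply Lemma 2.8 with $\eta=1/(28n)$ to the direction spaces of the faces of $K$. Lemmas 2.3 and 2.7 give $V\le1$, and Lemma 2.6 applies.

(2) Combine Lemmas 2.6, 2.10 and 2.11.

(3) For the upper bound, put $b=\min\{n,1+\lfloor\frac18\log\kappa\rfloor\}$. Divide the coordinates into $\lceil n/b\rceil$ groups of size at most $b$. Let $C$ be the $b\times b$ matrix of Lemma 2.11 with $r=1$. Let $G$ be block diagonal, with the leading principal submatrix of $C$ of the appropriate size on each group. By interlacing,
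$$\operatorname{cond}(G)\le40^{2(b-1)}\le\kappa .$$
The projection and the Gaussian vector split over the groups, so Lemma 2.10 gives $V\le2\lceil n/b\rceil$. Now apply Lemma 2.6.

For the lower bound, let $\operatorname{cond}(G)\le\kappa$, take $S$ and $J$ from Lemma 2.13, and fix a vertex of $K$. Let $Q$ be the face on which the coordinates outside $S\cup J$ equal those of the vertex. Choose $z\in Q$ whose coordinates in $S$ are interior to their intervals and whose other coordinates equal those of the vertex. The tangent cone of $Q$ at $z$ is
$$\operatorname{span}\{e_i:i\in S\}+\operatorname{cone}\{\pm a_j:j\in J\}$$
for some choice of signs. The signs do not affect (2.8), so Lemma 2.12 finishes the proof. □

**Remark 2.14.** (1) By Theorem 2.5(3), a bounded cost on $\mathbb R^n_+$ is attainable with a condition number exponential in $n$, and with nothing smaller. A condition number polynomial in $n$ reduces the cost at best to the order $\sqrt{n/\log n}$.

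(2) The matrix (2.2) does not depend on the sets $K_i$, whereas the matrix in Theorem 2.5(1) depends on the polyhedron. We do not claim that the bound on the condition number in (1) is sharp.

(3) The theorem concerns the approximation required by Assumption 2.1, and it does not assert a faster algorithm. Formula (2.1) is an $n$-dimensional integral, and the conditioning of $G$ enters the homotopy through $G^{-1}T$.

The first example shows that changing the inner product does not help the classical smoothing.

**Example 2.15.** Let $K=\mathbb R^n_+$, let $G$ be arbitrary, and put
$$s(x,l)=\operatorname*{argmin}_{y>0}\Big\{\tfrac12\|y-x\|^2-l^2\sum_i\log y_i\Big\}.$$
For $G=I$, this is the familiar map with coordinates $\frac12\big(x_i+\sqrt{x_i^2+4l^2}\big)$. At $x=0$, the optimality conditions read $s_i(Gs)_i=l^2$. Hence $\|s(0,l)\|=l\sqrt n$ and $c\ge\sqrt n$.

Let $a$ be the unit inner normal to the facet $y_n=0$, and take $x=R(e_1+\dots+e_{n-1})+ta$. As $R\to\infty$, the other logarithms become locally constant, and
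$$\langle s(x,l),a\rangle\to\tfrac12\big(t+\sqrt{t^2+4l^2}\big).$$
This limit has second derivative $1/(4l)$ at $t=0$. Bounds on second differences pass to the limit, so $M\ge\frac14$. Thus this smoothing costs at least $\sqrt n/4$ in every inner product.

The second example shows that Theorem 2.5(1) does not extend to all convex sets.

**Example 2.16.** For $n\ge2$, there is a convex body $K\subseteq\mathbb R^n$ such that
$$\frac{\sqrt{n-1}}{128}\le\sigma(K,G)\le\frac{\sqrt n}2\qquad\text{for every }G .$$

Choose a sequence of bases $(b^\nu_1,\dots,b^\nu_{n-1})$ of $\mathbb R^{n-1}$ which has every basis as a cluster point. Choose disjoint closed balls in $\mathbb R^{n-1}\setminus\{0\}$ with centres $z_\nu\to0$ and radii $\rho_\nu\to0$. In the $\nu$th ball, inscribe a simplex positively homothetic to $\operatorname{conv}\{0,b_1^\nu,\dots,b_{n-1}^\nu\}$. Let $K$ be the convex hull of the compact set consisting of $0$ and the points $(z,|z|^2)$, where $z$ runs over the vertices of these simplices.

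On this generating set, the affine function
$$(z,t)\mapsto t-2z_\nu^\top z+|z_\nu|^2-\rho_\nu^2$$
equals $|z-z_\nu|^2-\rho_\nu^2$. It vanishes at the $n$ points coming from the $\nu$th simplex and is positive at all the others. These $n$ points therefore span an exposed face $Q_\nu$. At one of its vertices, the tangent cone of $Q_\nu$ is generated by the vectors $(b_i^\nu,2z_\nu^\top b_i^\nu)$.

Given $G$, these generators converge along a subsequence to an orthonormal basis of $\mathbb R^{n-1}\times\{0\}$. After normalization, they eventually satisfy (2.8) with strict inequality. Lemmas 2.12 and 2.6 now give the two bounds.

There are two further consequences. By compactness, finitely many faces $Q_\nu$ suffice for all $G$ with $\operatorname{cond}(G)\le\kappa$, and their convex hull is a polytope. So for large $n$, the condition number in Theorem 2.5(1) cannot be bounded in terms of $n$ alone. Also, for a product of copies of this body in $\mathbb R^r$, apply Lemma 2.12 to the product of $Q_\nu$ with exposed points of the other factors. This shows that the order $\sqrt r$ in Theorem 2.5(2) cannot be improved by any inner product.

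Finally, we return to (EP). In the inner product given by $G$, the homotopy of [7] is
$$H(x,l)=(1-l)\big[G^{-1}T(s(x,l))+x-s(x,l)\big]+l(x-x^0).$$

**Corollary 2.17.** *Let $K$, $G$ and $\gamma$ be as in Theorem 2.5(1) or (2), and let $s$ be given by (2.1). Assume, as in [7], that there are bounded sets $B_0,B_1\subseteq K$ such that each $y\in K\setminus B_1$ admits $z\in B_0$ with $T(y)^\top(y-z)>0$.*

*Then, for almost every $x^0$, the zero set of $H$ contains a bounded $C^2$ curve which starts at $(x^0,1)$ and along which $l\to0$. For every limit point $(\hat x,0)$ of this curve, $\Pi_K(\hat x)$ solves (EP). At each zero with $0<l<1$, the feasible point $y=s(x,l)$ satisfies*
$$F(y,z)\ge-\frac l{1-l}\Big(\gamma l+\frac14\|z-x^0\|^2\Big)\qquad(z\in K).$$

*Proof.* The equation $H=0$ reads
$$(1-l)G^{-1}T(y)+(x-y)+l(y-x^0)=0 .$$
Taking the inner product with $y-z$ and using (2.3), we obtain
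$$(1-l)\,T(y)^\top(y-z)+l\langle y-x^0,y-z\rangle\le\gamma l^2 .\tag{2.11}$$
Now $F(y,z)\ge T(y)^\top(z-y)$ and $\langle y-x^0,y-z\rangle\ge-\frac14\|z-x^0\|^2$. These give the stated estimate.

The boundedness argument in [7, Lemma 2.10] supposes that $l$ stays away from zero, so we argue directly. If $y\notin B_1$, then (2.11) gives $\langle y-x^0,y-z\rangle\le\gamma$ for some $z\in B_0$. Hence $y$ is bounded on the zero set, and the equation $H=0$ then bounds $x$.

Since $H$ is $C^2$ and $\partial H/\partial x^0=-lI$, the parametrized Sard theorem applies as in [7, Lemma 2.9]. For almost every $x^0$, the zero set in $\mathbb R^n\times(0,1]$ is a one-dimensional $C^2$ manifold whose only boundary point is $(x^0,1)$. The component through this point leaves every compact subset of $\mathbb R^n\times(0,1]$, so $l\to0$ along it. At a limit point $(\hat x,0)$, Assumption 2.1(1) and (2.11) give $T(\hat y)^\top(z-\hat y)\ge0$ for all $z\in K$, where $\hat y=\Pi_K(\hat x)$. Thus $\hat y$ solves (EP). □

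## References

[1] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127.

[2] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. **38** (2017), 1227–1248.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Stud. **63** (1994), 123–145.

[4] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, Providence, 1998.

[5] J. V. Burke and S. Xu, *The global linear convergence of a noninterior path-following algorithm for linear complementarity problems*, Math. Oper. Res. **23** (1998), 719–734.

[6] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl. **5** (1996), 97–138.

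[7] J.-W. Chen, Z. Wan and Y. J. Cho, *A non-interior point homotopy-smoothing methods for solving equilibrium problems*, J. Nonlinear Convex Anal. **16** (2015), 437–446.

[8] X. Chen and Y. Ye, *On homotopy-smoothing methods for box-constrained variational inequalities*, SIAM J. Control Optim. **37** (1999), 589–616.

[9] S. N. Chow, J. Mallet-Paret and J. A. Yorke, *Finding zeros of maps: Homotopy methods that are constructive with probability one*, Math. Comput. **32** (1978), 887–899.

[10] C. B. Chua and Z. Li, *A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones*, SIAM J. Optim. **23** (2013), 745–769.

[11] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[12] X. Fan and B. Yu, *A smoothing homotopy method for solving variational inequalities*, Nonlinear Anal. **70** (2009), 211–219.

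[13] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19** (2008), 385–403.

[14] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] L. Qi and D. Sun, *Smoothing functions and smoothing Newton method for complementarity and variational inequality problems*, J. Optim. Theory Appl. **113** (2002), 121–147.

[16] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012, pp. 373–387.

[17] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. **17** (1992), 691–714.

[18] T. Samakhoana and B. Grimmer, *The optimal smoothings of sublinear functions and convex cones*, arXiv:2508.06681 (2025).

[19] Z. Zhou and B. Yu, *A smoothing homotopy method for variational inequality problems on polyhedral convex sets*, J. Glob. Optim. **58** (2014), 151–168.
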